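\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\usepackage{parskip}

\newtheorem*{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Growth Thresholds for Linear Convergence of\\ Generalized Mirror Descent with Locally Lipschitz Mirrors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generalized mirror descent (GMD) converges linearly on smooth Polyak-{\L}ojasiewicz (PL) losses when its mirror is strongly monotone and globally Lipschitz. Radhakrishnan, Belkin and Uhler, who proved this, remarked that a locally Lipschitz mirror is enough. We show that it is not, and we determine exactly how fast the Lipschitz constant $K(r)$ on the ball of radius $r$ may grow. In dimension at least three, convergence is guaranteed for mirrors with a potential if and only if $\int^\infty dr/\sqrt{K(r)}=\infty$, and for potential-free mirrors if and only if $\int^\infty dr/K(r)=\infty$. Whenever the relevant integral is finite, we construct a fixed $C^\infty$ mirror and a $C^\infty$ PL loss, with condition number arbitrarily close to one, on which GMD escapes to infinity and removes only an arbitrarily small fraction of the loss. The failure occurs for an open set of initializations and for every learning rate schedule below any prescribed bound. In particular, unconstrained mirror descent with a strongly convex potential need not find even an approximate stationary point.
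\end{abstract}

\section{Introduction}

The PL inequality gives linear convergence of gradient descent without convexity \cite{Polyak,Karimi}. It allows the set of minimizers to be unbounded, which is one reason it suits over-parameterized models \cite{LZB}. Radhakrishnan, Belkin and Uhler \cite{RBU} extended the PL analysis to \emph{generalized mirror descent},
\begin{equation}\label{eq:gmd}
\phi^{(t)}(w^{(t+1)})=\phi^{(t)}(w^{(t)})-\eta^{(t)}\nabla f(w^{(t)}),
\end{equation}
in which the mirrors $\phi^{(t)}:\R^d\to\R^d$ need not be gradients. Classical mirror descent is the case $\phi^{(t)}=\nabla\psi$.

Their Theorem 1 assumes that the mirrors are strongly monotone and globally Lipschitz. The second assumption excludes every potential of superquadratic growth. The remark after that theorem states that local Lipschitz continuity suffices, and their Section 5 uses this to suggest that strong convexity of $\psi$ is essentially all that is needed. This is correct when the iterates are bounded. However, the sublevel sets of a PL loss can be unbounded, so descent alone does not keep the iterates away from regions where the mirror is very steep.

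In this work, we find exactly how far the Lipschitz assumption can be weakened. Let $K(r)$ bound the Lipschitz constant of the mirror on the ball of radius $r$. Our results are as follows.
\begin{enumerate}
\item GMD converges linearly on every smooth PL loss if $\int^\infty dr/K(r)=\infty$. For mirrors with a potential, $\int^\infty dr/\sqrt{K(r)}=\infty$ is enough. The mirrors may depend on time (Theorem~\ref{thm:upper}).
\item For every $K$ with $\int^\infty dr/\sqrt{K(r)}<\infty$, there are a strongly convex potential of this growth and an almost perfectly conditioned PL loss on $\R^3$ on which mirror descent stalls. One open set of initializations fails for all learning rate schedules below any prescribed bound (Theorem~\ref{thm:potential}).
\item For every $K$ with $\int^\infty dr/K(r)<\infty$, the same failure occurs with a fixed potential-free mirror (Theorem~\ref{thm:free}). For $K(r)=(1+r)^p$, the critical exponent is therefore $p=2$ with a potential and $p=1$ without one.
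\item The same tests decide whether GMD finds approximate stationary points of all smooth losses that are bounded below (Corollary~\ref{cor:exact}). The usual radial and coordinatewise potentials converge at any rate of growth because of their additional structure (Proposition~\ref{prop:standard}).
\end{enumerate}

\section{Related Work}

The closest work is \cite{RBU}. Bolte, Sabach, Teboulle and Vaisbourd \cite[Theorem 4.1]{BSTV} treat strongly convex potentials with locally Lipschitz gradient. They prove convergence to a critical point under the Kurdyka-{\L}ojasiewicz property, assuming bounded iterates. The recent framework of \cite{CFS} also works with bounded sequences. Other analyses obtain linear rates from Bregman versions of the PL inequality \cite{BBCTW,FH}, which are joint conditions on the loss and the potential. We ask which growth conditions on the mirror alone work for every smooth PL loss.

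Several failures of mirror descent are known, and those closest to ours involve a boundary. Bolte and Pauwels \cite{BP} construct a Legendre potential on a square for which the iterates do not converge. Chen, Li and So \cite{CLS} show that the iterates can remain near a non-stationary boundary point for any prescribed finite time. Ou and Wang \cite[Proposition 4.2]{OW} show that a constraint can stop the method on a PL loss. For potentials on all of $\R^d$, Zhang \cite{Zhang} shows that Bregman measures of stationarity can be far smaller than the gradient norm, and obtains tight polynomial complexity bounds for polynomial kernels. In our examples there is no boundary, and the gradient norm stays bounded away from zero forever. We are not aware of an earlier example of this kind, or of a necessary and sufficient growth condition.

Our sufficient condition adapts the classical length argument of {\L}ojasiewicz. See \cite{AMA} for its use with an angle condition and \cite{OS} for its use under the PL inequality. Our potential-free example starts from Minty's parametrization of monotone maps by nonexpansive ones \cite{Minty}. The two matching constructions are the main contribution of this paper.

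\section{Algorithm Description and Preliminaries}

Norms are Euclidean unless marked otherwise, and $\mathcal B(r)$ is the closed ball of radius $r$ about the origin. We write $f^*=\inf f$. A function $f$ is \emph{$L$-smooth} if $\nabla f$ is $L$-Lipschitz. If also $f^*>-\infty$, then
\begin{equation}\label{eq:smooth}
f(w')\le f(w)+\ip{\nabla f(w)}{w'-w}+\tfrac L2\|w'-w\|^2,\qquad \|\nabla f(w)\|^2\le 2L(f(w)-f^*).
\end{equation}
It is \emph{$\mu$-PL}, for $\mu>0$, if $\frac12\|\nabla f(w)\|^2\ge\mu(f(w)-f^*)$ for all $w$. Our examples have $f^*=0$, so they also satisfy the PL\textsuperscript{*} inequality used in \cite{RBU,LZB}.

Multiplying the mirror and the learning rate by the same constant leaves \eqref{eq:gmd} unchanged. We therefore normalize the monotonicity constant, called $\alpha_l$ in \cite{RBU}, to one.

\begin{definition}
A \emph{mirror} is a continuous map $\phi:\R^d\to\R^d$ such that
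\[
\ip{\phi(w')-\phi(w)}{w'-w}\ge\|w'-w\|^2\qquad\text{for all }w,w'.
\]
It \emph{has a potential} if $\phi=\nabla\psi$, in which case $\psi$ is $1$-strongly convex. A \emph{growth function} is a nondecreasing function $K:[0,\infty)\to[1,\infty)$. A map \emph{has growth $K$} if, for some constant $C$, it is $CK(r)$-Lipschitz on $\mathcal B(r)$ for every $r$.
\end{definition}

A continuous, strongly monotone map of $\R^d$ is a bijection \cite{Minty}, so \eqref{eq:gmd} is well defined. The next standard lemma is the source of the difference between our two thresholds.

\begin{lemma}\label{lem:angle}
Let $\phi$ be a mirror that is $K$-Lipschitz on $\mathcal B(r)$. Put $M=\sqrt K$ if $\phi$ has a potential, and $M=K$ in general. For $w,w'\in\mathcal B(r)$, let $\Delta w=w'-w$ and $\Delta z=\phi(w')-\phi(w)$. Then
\[
\ip{\Delta z}{\Delta w}\ge\frac{\|\Delta z\|^2}{M^2}\qquad\text{and}\qquad \ip{\Delta z}{\Delta w}\ge\frac{\|\Delta z\|\,\|\Delta w\|}{M}.
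\]
\end{lemma}
\begin{proof}
In general, $\ip{\Delta z}{\Delta w}\ge\|\Delta w\|^2\ge\|\Delta z\|^2/K^2$. If $\phi=\nabla\psi$ with $\psi\in C^2$, averaging the Hessian over the segment gives $\Delta z=H\Delta w$ with $H$ symmetric and $0\preceq H\preceq K\mathbf I$. Hence $\|\Delta z\|^2\le K\ip{\Delta z}{\Delta w}$. For other potentials, this follows by mollification at interior points of the ball, and then by continuity. The second inequality is the geometric mean of the first and $\ip{\Delta z}{\Delta w}\ge\|\Delta w\|^2$.
\end{proof}

\section{Sharp Conditions for Linear Convergence of GMD}

We first prove that the integral tests are sufficient. We then show that they are necessary, first with a potential and then without one.

\subsection{Sufficient Conditions on the Growth of the Mirror}

\begin{theorem}\label{thm:upper}
Let $K$ be a growth function, and suppose that every mirror $\phi^{(t)}$ is $K(r)$-Lipschitz on $\mathcal B(r)$ for every $r$. Put $M=\sqrt K$ if all the mirrors have potentials, and $M=K$ otherwise. Assume that $\int_0^\infty dr/M(r)=\infty$. Run GMD on an $L$-smooth $f$ with $f^*>-\infty$, using a constant learning rate $\eta\in(0,2/L)$, and let $\theta=1-\eta L/2$. Then:
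\begin{enumerate}
\item $\liminf_{t\to\infty}\|\nabla f(w^{(t)})\|=0$.
\item If $f$ is $\mu$-PL, then the iterates converge to a global minimum, and $E_t=f(w^{(t)})-f^*$ satisfies
\[
E_t\le\left(1-\frac{2\mu\theta\eta}{M(R)^2}\right)^tE_0 .
\]
Here $R$ is defined by $\int_{r_0}^R dr/M(r)=\theta^{-1}\sqrt{2E_0/\mu}$, where $r_0=\|w^{(0)}\|+\eta\sqrt{2LE_0}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Delta w=w^{(t+1)}-w^{(t)}$ and $\Delta z=-\eta\nabla f(w^{(t)})$. By \eqref{eq:smooth} and strong monotonicity,
\begin{equation}\label{eq:descent}
E_t-E_{t+1}\ge\frac1\eta\ip{\Delta z}{\Delta w}-\frac L2\|\Delta w\|^2\ge\frac\theta\eta\ip{\Delta z}{\Delta w}\ge0 .
\end{equation}
Hence $\|\Delta w\|\le\|\Delta z\|\le\eta\sqrt{2LE_0}$. Put $r_t=r_0+\sum_{j<t}\|w^{(j+1)}-w^{(j)}\|$. Both $w^{(t)}$ and $w^{(t+1)}$ lie in $\mathcal B(r_t)$. Since $M$ is nondecreasing, Lemma~\ref{lem:angle} and \eqref{eq:descent} give
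\begin{align}
E_t-E_{t+1}&\ge\theta\,\|\nabla f(w^{(t)})\|\int_{r_t}^{r_{t+1}}\frac{dr}{M(r)},\label{eq:length}\\
E_t-E_{t+1}&\ge\theta\eta\,\|\nabla f(w^{(t)})\|^2/M(r_t)^2.\label{eq:rate}
\end{align}
Suppose that the gradient norm is eventually bounded away from zero. Summing \eqref{eq:length} and using the divergence of the integral shows that $r_t$ is bounded. Then \eqref{eq:rate} gives $E_t\to-\infty$, a contradiction. This proves the first claim.

Now let $f$ be $\mu$-PL. If $E_t=0$, the iterates no longer move. Otherwise, \eqref{eq:length} gives
\begin{equation}\label{eq:sqrt}
\sqrt{E_t}-\sqrt{E_{t+1}}\ge\frac{E_t-E_{t+1}}{2\sqrt{E_t}}\ge\theta\sqrt{\frac\mu2}\int_{r_t}^{r_{t+1}}\frac{dr}{M(r)} .
\end{equation}
Summing shows that $r_t\le R$ for all $t$. So the path has finite length, and the rate follows from \eqref{eq:rate} and the PL inequality.
\end{proof}

\textbf{Remark.} For constant $K$ and $M=K$, this is the rate in the proof of \cite[Theorem 1]{RBU}. Inequality \eqref{eq:sqrt} says that a unit of travel at radius $r$ reduces $\sqrt{E_t}$ by at least a constant times $1/M(r)$. To make this tight, the iterates must move almost at a right angle to the gradient for all time. The next two theorems show that a single, globally defined mirror can sustain such motion, and can do so stably.

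\subsection{Necessity for Mirrors with a Potential}

\begin{theorem}\label{thm:potential}
Let $d\ge3$, and let $K$ be a growth function with $\int_0^\infty dr/\sqrt{K(r)}<\infty$. For every $\varepsilon\in(0,\frac12)$ and $\bar\eta>0$, there exist
\begin{itemize}
\item a $C^\infty$ mirror $\phi=\nabla\psi$ with growth $K$,
\item a $C^\infty$ loss $f$ with $\min f=0$ that is $(1+\varepsilon)$-smooth and $(1-\varepsilon)$-PL, and
\item a nonempty open set $U\subset\R^d$,
\end{itemize}
such that, for every $w^{(0)}\in U$ and every sequence $\eta^{(t)}\in(0,\bar\eta]$, GMD with the fixed mirror $\phi$ satisfies
\[
\left|f(w^{(t)})-\tfrac12\right|\le\varepsilon\qquad\text{for all }t\ge0 .
\]
If $\sum_t\eta^{(t)}=\infty$, then also $\|w^{(t)}\|\to\infty$.
\end{theorem}

The complete proof is in Appendices~\ref{app:common} and~\ref{app:potential}. We outline the mechanism here.

\begin{proof}[Proof Sketch]
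Write $w=(x,u)\in\R\times\CC$. Let $\beta$ be a regular, integrable majorant of $K^{-1/2}$, up to a constant factor. Near the $x$-axis, the loss is
\[
f(x,u)=\tfrac12|u-e^{ix}|^2+\int_x^\infty\beta .
\]
The second term is cut off away from this region, so that $f$ vanishes on the helix $u=e^{ix}$. On the axis, the negative gradient has a component of size one toward the helix and a component of size $\beta$ along the axis.

We give the potential curvature about $1$ in $x$ and about $1/(\delta\beta^2)$ in $u$, where $\delta$ is a small constant. The iterate then advances along the axis, and the direction to the helix rotates before $u$ can respond. The rotation also keeps the dual variable of $u$ at size $O(1/\beta)$. This is small enough for the local formula to extend to a strongly convex potential on $\R^3$.

In a rotating and rescaled dual frame, the leading-order dynamics has a conserved quantity. The decay of $\beta$ adds damping of order $1/x$, while the discretization error is of order $\beta=o(1/x)$. This gives an open set that is invariant under every step of size at most $\bar\eta$.
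\end{proof}

\textbf{Remark.} On this loss, gradient descent with learning rate $1/(1+\varepsilon)$ multiplies the error by at most $2\varepsilon$ at each step. Along the mirror descent iterates, the PL inequality gives $\|\nabla f(w^{(t)})\|^2\ge(1-\varepsilon)(1-2\varepsilon)$ for all $t$. Since the theorem holds for every sequence of learning rates, it covers random and adaptive rules, including line searches over $(0,\bar\eta]$.

\subsection{Necessity for Potential-Free Mirrors}

\begin{theorem}\label{thm:free}
Let $d\ge3$, and let $K$ be a growth function with $\int_0^\infty dr/K(r)<\infty$. Then all the conclusions of Theorem~\ref{thm:potential} hold with a fixed $C^\infty$ mirror of growth $K$ that is not required to have a potential.
\end{theorem}

The complete proof is in Appendices~\ref{app:common} and~\ref{app:free}.

\begin{proof}[Proof Sketch]
The map that sends $(x,v+e^{ix})$ to $(x,v-e^{ix})$ is monotone, because $x\mapsto e^{ix}$ is nonexpansive. Along the helix $v=0$, the primal and dual velocities are exactly orthogonal. We multiply this map by a factor $k(x)=O(K(|x|))$ and add corrections, so that on the helix its Jacobian has size $k$ but the associated quadratic form is of order one in the tangent direction. Travel along this helix then lowers the loss by only $O(1/k)$ per unit length. We place the minimizers on a second helix, so that the negative gradient points along the dual velocity. In a rotating frame the motion has one contracting and one neutral direction, and a parabolic barrier traps the iterates.
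\end{proof}

\section{Corollaries and Common Mirrors}

\begin{corollary}\label{cor:exact}
Fix $d\ge3$ and a growth function $K$. Let $\mathcal C$ be either the class of all mirrors with growth $K$, with $M=K$, or the class of those that have a potential, with $M=\sqrt K$. The following are equivalent.
\begin{enumerate}
\item $\int_0^\infty dr/M(r)=\infty$.
\item For every $\phi\in\mathcal C$, every $L$-smooth PL loss, every initialization and every $\eta\in(0,2/L)$, GMD converges linearly to a global minimum.
\item For every $\phi\in\mathcal C$, every $L$-smooth loss that is bounded below, every initialization and every $\eta\in(0,2/L)$, GMD satisfies $\liminf_t\|\nabla f(w^{(t)})\|=0$.
\item For every $\phi\in\mathcal C$ and every $L$-smooth PL loss, each point of some dense set of initializations admits a schedule $\eta^{(t)}\in(0,2/L]$ with $\inf_tf(w^{(t)})=f^*$.
\end{enumerate}
\end{corollary}
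\begin{proof}
Theorem~\ref{thm:upper}, applied to a constant multiple of $K$, shows that (1) implies (2) and (3). Statement (2) implies (4), and so does (3) by the PL inequality. If (1) fails, then Theorem~\ref{thm:potential} or~\ref{thm:free}, with $\varepsilon=\frac14$ and $\bar\eta=2$, shows that (4) fails.
\end{proof}

\textbf{Polynomial growth.} If $\psi$ is strongly convex and $\|\nabla^2\psi(w)\|=O(1+\|w\|^2)$, then mirror descent converges linearly on all smooth PL losses. This includes every strongly convex quartic polynomial. The exponent $2$ cannot be increased. More finely, growth $r^2\log^pr$ is sufficient with a potential exactly when $p\le2$, and growth $r\log^pr$ is sufficient without one exactly when $p\le1$.

\textbf{Radial and coordinatewise potentials.} Beyond the threshold, a convergence proof must use more than the growth of the mirror. The next proposition does so for two common families. They include $\frac12\|w\|^2+\frac1p\|w\|^p$ and $\frac12\|w\|^2+\frac1p\|w\|_p^p$ for all $p\ge2$, as well as $\sum_j\cosh w_j$. For these potentials, the conclusion suggested in \cite{RBU} is correct.

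\begin{prop}\label{prop:standard}
Let $\phi$ be a locally Lipschitz mirror of one of the following forms:
\begin{enumerate}
\item[(a)] $\phi(w)=\lambda(\|w\|)\,w$, with $\lambda$ positive and nondecreasing;
\item[(b)] $\phi(w)=(g(w_1),\dots,g(w_d))$, with $g\in C^1$ and $g'$ even and nondecreasing on $[0,\infty)$.
\end{enumerate}
Then GMD converges linearly on every $L$-smooth, $\mu$-PL loss, for every $\eta\in(0,2/L)$.
\end{prop}
\begin{proof}
Let $N(w)=\|w\|$ in case (a) and $N(w)=\|w\|_\infty/\sqrt d$ in case (b). In the notation of Lemma~\ref{lem:angle}, we claim that
\begin{equation}\label{eq:N}
\ip{\Delta z}{\Delta w}\ge\|\Delta z\|\,\big(N(w')-N(w)\big).
\end{equation}
We may assume that $N(w')>N(w)$.

In case (a), $\Delta z$ is a nonnegative combination of $\Delta w$ and $w'$. Each of these two vectors $y$ satisfies $\ip{y}{\Delta w}\ge\|y\|(\|w'\|-\|w\|)$. The triangle inequality gives \eqref{eq:N}.

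In case (b), let $a=\|w\|_\infty$ and $a'=\|w'\|_\infty$. A coordinate with $|w'_j|=a'$ shows that $\|\Delta z\|_\infty\ge\int_a^{a'}g'$. Among subintervals of $[-a',a']$ of length $a'-a$, the integral of $g'$ is largest on $[a,a']$, and $g'\ge1$. So a coordinate $l$ with $|\Delta z_l|=\|\Delta z\|_\infty$ has $|\Delta w_l|\ge a'-a$. All the terms of $\ip{\Delta z}{\Delta w}$ are nonnegative, and \eqref{eq:N} follows.

Combining \eqref{eq:N} with \eqref{eq:descent} as in \eqref{eq:sqrt} gives $N(w^{(t)})\le N(w^{(0)})+\theta^{-1}\sqrt{2E_0/\mu}$. The iterates therefore stay in a ball on which $\phi$ is Lipschitz, and the proof of Theorem~\ref{thm:upper} applies with constant $M$.
\end{proof}

\section{Conclusion}

Local Lipschitz continuity of a strongly monotone mirror does not ensure convergence of GMD under the PL inequality. In dimension at least three, the admissible growth is described exactly by an integral test, and having a potential doubles the critical exponent. When the test holds, convergence is linear from every initialization. When it fails, there are instances on which no schedule of admissible learning rates makes substantial progress.

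Two questions remain open. In dimension one, $\ip{\Delta z}{\Delta w}=|\Delta z||\Delta w|$ and no growth condition is needed, while our constructions use rotation about an axis. We do not know the threshold in the plane. We also do not know whether the rate in Theorem~\ref{thm:upper} has the optimal dependence on the initial loss. At the critical exponent, the resulting iteration bound is exponential in $\sqrt{E_0/\mu}$.

\begin{thebibliography}{99}
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16(2), 2005.
\bibitem{BBCTW} H. H. Bauschke, J. Bolte, J. Chen, M. Teboulle and X. Wang. On linear convergence of non-Euclidean gradient methods without strong convexity and Lipschitz gradient continuity. \emph{J. Optim. Theory Appl.}, 182, 2019.
\bibitem{BP} J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, 2020.
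\bibitem{BSTV} J. Bolte, S. Sabach, M. Teboulle and Y. Vaisbourd. First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. \emph{SIAM J. Optim.}, 28(3), 2018. arXiv:1706.06461.
\bibitem{CFS} H. Chen, J. Fan and A. M.-C. So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536, 2026.
\bibitem{CLS} H. Chen, J. Li and A. M.-C. So. Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073, 2024.
\bibitem{FH} I. Fatkhullin and N. He. Taming nonconvex stochastic mirror descent with general Bregman divergence. \emph{AISTATS}, 2024.
\bibitem{Karimi} H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-{\L}ojasiewicz condition. \emph{ECML PKDD}, 2016.
\bibitem{LZB} C. Liu, L. Zhu and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. \emph{Appl. Comput. Harmon. Anal.}, 59, 2022.
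\bibitem{Minty} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29, 1962.
\bibitem{OW} W. Ou and X. Wang. Tight heavy-tailed complexity bounds for optimizing Polyak-{\L}ojasiewicz objectives. arXiv:2609.03990, 2026.
\bibitem{OS} S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? \emph{ICML}, 2019.
\bibitem{Polyak} B. T. Polyak. Gradient methods for minimizing functionals. \emph{Zh. Vychisl. Mat. Mat. Fiz.}, 3(4), 1963.
\bibitem{RBU} A. Radhakrishnan, M. Belkin and C. Uhler. Linear convergence of generalized mirror descent with time-dependent mirrors. arXiv:2009.08574, 2020.
\bibitem{Zhang} J. Zhang. Stochastic Bregman proximal gradient method revisited: Kernel conditioning and painless variance reduction. arXiv:2401.03155, 2024.
\end{thebibliography}

\clearpage
\section*{Appendix}
\setcounter{subsection}{0}
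\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Common Setup for Theorems \ref{thm:potential} and \ref{thm:free}}\label{app:common}

It suffices to treat $d=3$. For larger $d$, let the loss ignore the extra coordinates and let the mirror act on them as the identity. We identify $\R^3$ with $\R\times\CC$, using the real inner product $\ip{u}{u'}=\operatorname{Re}(u\overline{u'})$ on $\CC$. For $P\in\CC$, we write $P=P_1+iP_2$.

Put $M=\sqrt K$ for Theorem~\ref{thm:potential} and $M=K$ for Theorem~\ref{thm:free}, so that $\int_0^\infty dr/M(r)<\infty$. We first replace $M$ by a regular function.

\begin{lemma}\label{lem:regular}
There is a $C^\infty$ function $m:(0,\infty)\to(0,\infty)$ such that
\[
m\le3M,\qquad\int_0^\infty\frac{dr}{m(r)}<\infty,\qquad\lim_{r\to\infty}\frac r{m(r)}=0,\qquad 0.9\le\frac{rm'(r)}{m(r)}\le1.1,\qquad\sup_r\frac{r^2|m''(r)|}{m(r)}<\infty .
\]
\end{lemma}
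\begin{proof}
Define
\[
g(\tau)=\int_0^\infty\operatorname{sech}\Big(\frac{\tau-\log\rho}{10}\Big)\frac{d\rho}{M(\rho)},\qquad m(r)=\frac r{g(\log r)} .
\]
Restricting the integral to $[r/2,r]$ gives $g(\log r)\ge r/(3M(r))$. By Fubini's theorem, $\int_0^\infty dr/m=\int_\R g<\infty$. By dominated convergence, $g(\tau)\to0$ as $\tau\to\infty$. The first two derivatives of $\operatorname{sech}$ are bounded in absolute value by $\operatorname{sech}$. Hence $|g'|\le g/10$ and $|g''|\le g/100$, which give the last two claims.
\end{proof}

In particular, $m$ is increasing and $m(\lambda r)\le\lambda^{1.1}m(r)$ for $\lambda\ge1$. Since $M\ge1$, for every $T\ge1$ there is a constant $C_T$ with
\begin{equation}\label{eq:shift}
m(T+1+4r)\le C_TM(r)\qquad\text{for all }r\ge0 .
\end{equation}

\textbf{Conventions.} Both constructions depend on a large parameter $T$, which is chosen last. The notation $o(1)$ means a quantity that tends to zero as $T\to\infty$, uniformly over the points under consideration, with all other parameters fixed. Constants in $O(\cdot)$ may depend on $m$, $\bar\eta$ and fixed cutoff functions. They do not depend on $T$, on the point, or on the parameters $\delta,a,b$ below, provided $T$ is large enough in terms of those parameters. Define
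\[
s(x)=\sqrt{T^2+x^2},\qquad k(x)=m(s(x)),\qquad\beta(x)=1/k(x).
\]
Lemma~\ref{lem:regular} gives
\begin{equation}\label{eq:k}
s\beta=o(1),\qquad k=O(s^{1.1}),\qquad\frac{k'}k=O\Big(\frac{|x|}{s^2}\Big),\qquad\frac{k''}k=O\Big(\frac1{s^2}\Big),\qquad\frac{k'}k\ge\frac1{2s}\ \text{ for }x\ge T .
\end{equation}
The two upper bounds on derivatives also hold with $k$ replaced by $\beta$ or $\beta^2$. For $b>0$, put
\[
B(x)=b\int_x^\infty\beta .
\]
Then $B$, $B'$ and $B''$ are all $o(1)$, by dominated convergence and \eqref{eq:k}.

\begin{lemma}\label{lem:loss}
Fix $\varepsilon\in(0,\frac12)$, $b>0$ and $c\in\CC$ with $|c|\le2$. There is $\omega\in(0,1]$ such that, for all large $T$, there is a $C^\infty$ function $f$ on $\R\times\CC$ with $\min f=0$ and the following properties. The function $(x,u)\mapsto f(\omega x,u)$ is $(1+\varepsilon)$-smooth and $(1-\varepsilon)$-PL, and
\begin{equation}\label{eq:loss}
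f(x,u)=\tfrac12|u-ce^{ix}|^2+B(x)\qquad\text{whenever }\ \tfrac34\le|u-ce^{ix}|\le\tfrac54 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\sigma:\CC\to[0,1]$ be smooth, compactly supported, and equal to $1$ on the unit disc. For $N\ge4$, put
\[
F(x,u)=u-\sigma(u/N)\,ce^{ix},\qquad f_0=\tfrac12|F|^2 .
\]
We have $D_uF=\mathbf I+O(1/N)$. The second derivative $D_u^2F$ is $O(N^{-2})$ and is supported where $|F|=O(N)$. Hence we can fix $N$ so that, everywhere,
\[
\|\nabla^2_{uu}f_0\|\le1+\varepsilon/3,\qquad\tfrac12|\nabla_uf_0|^2\ge(1-\varepsilon/3)f_0 .
\]
The $xx$ and $xu$ blocks of $\nabla^2f_0$ are periodic in $x$ and vanish for large $|u|$, so they are bounded. Replacing $x$ by $\omega x$ multiplies them by $\omega^2$ and $\omega$. Fix $\omega$ so that the Hessian of $f_0(\omega x,u)$ has norm at most $1+2\varepsilon/3$.

Let $\vartheta:\R\to[0,1]$ be smooth, supported in $[\frac18,2]$, and equal to $1$ on $[\frac14,1]$. Define
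\[
f=f_0+B(x)\,\vartheta(f_0).
\]
On $\{f_0\le2\}$ the variable $u$ is bounded, and so are the first two derivatives of $f_0$. Therefore
\[
\nabla^2f=\nabla^2f_0+o(1),\qquad\nabla_uf=(1+o(1))\nabla_uf_0,\qquad f_0\le f\le(1+o(1))f_0 .
\]
If $|u-ce^{ix}|\le\frac54$, then $|u|\le N$ and $F=u-ce^{ix}$. This gives \eqref{eq:loss} and shows that $f=0$ on the helix $u=ce^{ix}$. The three displayed estimates now give the smoothness and PL constants for large $T$.
\end{proof}

\textbf{Reduction.} Let $f$ be given by Lemma~\ref{lem:loss}. Suppose that we find a $C^\infty$ map $\phi$ with growth $K$, strongly monotone with some constant $\alpha\in(0,1]$, such that the conclusions of Theorem~\ref{thm:potential} about the iterates hold for $(\phi,f)$ on a nonempty open set. Let $\Lambda(x,u)=(\omega x,u)$, and put
\[
\tilde f=f\circ\Lambda,\qquad\tilde\phi=(\alpha\omega^2)^{-1}\Lambda\circ\phi\circ\Lambda .
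\]
Then $\tilde\phi$ is a mirror with growth $K$, and it has a potential if $\phi$ does. The map $\Lambda$ sends the iterates for $(\tilde\phi,\tilde f)$ with learning rates $\eta^{(t)}$ to the iterates for $(\phi,f)$ with learning rates $\alpha\omega^2\eta^{(t)}\le\bar\eta$. So $(\tilde\phi,\tilde f)$ has all the required properties. It remains to construct such a map $\phi$ in each case.

Below, a superscript $+$ denotes the value after one step with learning rate $\eta\in(0,\bar\eta]$, and $\Delta$ denotes the change over that step.

\subsection{Proof of Theorem \ref{thm:potential}}\label{app:potential}

We use the loss of Lemma~\ref{lem:loss} with $c=b=1$. Let $\delta\in(0,\frac1{12})$ be a small constant, to be fixed in Step 2. We construct the convex conjugate $G$ of the potential as a function of the dual variable $z=(\xi,\zeta)\in\R\times\CC$. In this section, $s$, $k$ and $\beta$ are evaluated at $\xi$ unless stated otherwise.

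\textbf{Step 1: The potential.} Put $\gamma=\delta\beta^2$ and $\rho=\sqrt{1+|\zeta|^2}$, and define
\[
A_1=\tfrac12s^2+\tfrac12\gamma|\zeta|^2,\qquad A_2=\tfrac18s^2+\rho^{3/2},\qquad\Omega=\{\rho^{3/2}<3s^2\}.
\]
The iterates will only see $A_1$. We use $A_2$ to extend it to a convex function on $\R^3$.

On $\Omega$ we have $|\zeta|=O(s^{4/3})$, so $\beta|\zeta|=o(s^{1/3})$. By \eqref{eq:k}, it follows that $\gamma''|\zeta|^2=o(1)$, $\gamma'|\zeta|=o(\sqrt\gamma)$ and $\gamma'|\zeta|^2=o(1)\,\xi$. Thus the Hessian form of $A_1$ in a direction $(\dot\xi,\dot\zeta)$ is
\[
\big(1+\tfrac12\gamma''|\zeta|^2\big)\dot\xi^2+2\gamma'\ip{\zeta}{\dot\zeta}\dot\xi+\gamma|\dot\zeta|^2=(1+o(1))\big(\dot\xi^2+\gamma|\dot\zeta|^2\big).
\]
For large $T$, we conclude that on $\Omega$,
\begin{equation}\label{eq:A1}
\tfrac\gamma2\mathbf I\preceq\nabla^2A_1\preceq2\mathbf I,\qquad\partial_\xi A_1=(1+o(1))\xi,\qquad\|\nabla A_1\|^2=O(A_1),\qquad A_1\le s^2 .
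\end{equation}
As a function of $\zeta$, $\rho^{3/2}$ has gradient $\frac32\rho^{-1/2}\zeta$, and the eigenvalues of its Hessian lie between $\frac34\rho^{-1/2}$ and $\frac32\rho^{-1/2}$. Hence, on all of $\R^3$,
\begin{equation}\label{eq:A2}
\tfrac14\rho^{-1/2}\mathbf I\preceq\nabla^2A_2\preceq2\mathbf I,\qquad\partial_\xi A_2=\xi/4,\qquad\|\nabla A_2\|^2=O(A_2).
\end{equation}

Let $j$ be a smooth, even, convex function with $j(\tau)=|\tau|$ for $|\tau|\ge\frac13$. For $a_1,a_2>0$, define a smooth maximum by
\[
S(a_1,a_2)=\frac{a_1+a_2}2\big(1+j(\tau)\big),\qquad\tau=\frac{a_1-a_2}{a_1+a_2}.
\]
The function $S$ is convex, being the perspective of a convex function. It is at least $\max(a_1,a_2)$, with equality when one argument is at least twice the other. Its partial derivatives are $S_{1,2}=\frac12(1\pm j'+j-\tau j')$. Since $|j'|\le1$ and $j-\tau j'\ge0$, they are nonnegative and bounded, and $S_1+S_2\ge1$. Its second derivatives $S_{ln}$ are $O(1/(a_1+a_2))$.

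Define $G=S(A_1,A_2)$ on $\Omega$, and $G=A_2$ on $\{\rho^{3/2}>2s^2\}$. On the overlap, $A_2\ge2A_1$, so the definitions agree and $G$ is $C^\infty$. If $|\zeta|\le6k$, then $\rho^{3/2}=O(s^{1.65})\le s^2/8$, so $A_2\le A_1/2$. Therefore
\begin{equation}\label{eq:tube}
G=A_1\qquad\text{on }\{|\zeta|\le6k(\xi)\}.
\end{equation}

On $\Omega$,
\[
\nabla^2G=S_1\nabla^2A_1+S_2\nabla^2A_2+\sum_{l,n}S_{ln}\nabla A_l\nabla A_n^{\top}.
\]
The last sum is positive semidefinite, and it is $O(1)$ by \eqref{eq:A1} and \eqref{eq:A2}. So $\nabla^2G$ is positive definite and bounded on $\R^3$. Since $G\ge A_2$ grows superlinearly, $\nabla G$ is a diffeomorphism of $\R^3$. The conjugate $\psi=G^*$ is therefore $C^\infty$ and strongly convex. We take $\phi=\nabla\psi=(\nabla G)^{-1}$.

To check the growth, let $w=\nabla G(z)$, so that $\nabla^2\psi(w)=\nabla^2G(z)^{-1}$.
\begin{itemize}
\item If $z\in\Omega$, then $\frac14\rho^{-1/2}\ge\frac14(3s^2)^{-1/3}\ge\gamma/2$, so $\nabla^2G\succeq\frac\gamma2\mathbf I$. Also $\|w\|\ge|\partial_\xi G|\ge|\xi|/4$. Hence $\|\nabla^2\psi(w)\|\le2\delta^{-1}m(T+4\|w\|)^2$.
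\item If $z\notin\Omega$, then $\rho\ge2$ and $\|w\|\ge\frac32\rho^{-1/2}|\zeta|\ge\rho^{1/2}$. Hence $\|\nabla^2\psi(w)\|\le4\|w\|$. For large $T$ this is smaller than the previous bound, because $m(r)/r\to\infty$.
\end{itemize}
By \eqref{eq:shift}, $\phi$ has growth $M^2=K$.

\textbf{Step 2: An invariant set.} Define the rotating dual coordinate $P$ and, for $|P|\le6$, the function $V$ by
\[
P=\beta(\xi)e^{-i\xi}\zeta,\qquad V(P)=\frac{|P|^2+1}2+\frac{\log(1+\delta P_2)}\delta .
\]
On this disc, $\nabla^2V=O(1)$ and
\begin{equation}\label{eq:V}
V=\tfrac12|P+i|^2+O(\delta),\qquad\nabla V=P+\frac i{1+\delta P_2}=P+i+O(\delta).
\end{equation}
Consider the open set
\[
\mathcal Z=\big\{(\xi,\zeta):\ \xi>T,\ \ |P+i|<4,\ \ V(P)<\tfrac92\big\}.
\]
It contains $(\xi,0)$ for all $\xi>T$. We show that it is invariant under the dual update $z^+=z-\eta\nabla f(\nabla G(z))$.

Let $z\in\mathcal Z$, so that $|P|<5$. By \eqref{eq:tube}, the primal point $(x,u)=\nabla G(z)$ is
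\begin{equation}\label{eq:primal}
x=\xi+\delta\frac{\beta'}\beta|P|^2=\xi+O(\delta/s),\qquad u=\delta\beta e^{i\xi}P .
\end{equation}
Since $u=o(1)$, formula \eqref{eq:loss} holds near this point. It gives $-\partial_xf=\beta(x)+\ip{u}{ie^{ix}}$ and $-\nabla_uf=e^{ix}-u$. Put $h=\eta\beta(\xi)$. By \eqref{eq:k}, for large $T$ we have $\beta\le1/s$ and $h\le\delta/s$. Substituting \eqref{eq:primal} gives
\begin{equation}\label{eq:dualstep}
\Delta\xi=h\big(1+\delta P_2+O(\delta/s)\big),\qquad\Delta\zeta=\eta e^{i\xi}\big(1+O(\delta/s)\big).
\end{equation}
Let $\lambda=k'(\xi)/k(\xi)$, so that $1/(2s)\le\lambda=O(1/s)$. Then $\beta(\xi^+)/\beta(\xi)=1-\lambda h+O(h\delta/s)$, and
\begin{align*}
P^+&=\frac{\beta(\xi^+)}{\beta(\xi)}\,e^{-i\Delta\xi}\big(P+h+O(h\delta/s)\big)\\
&=P+h\big[\,1-i(1+\delta P_2)P-\lambda P+O(\delta/s)\big].
\end{align*}
In particular, $\Delta P=O(h)$ and $|P^+|\le6$. The leading term satisfies
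\[
1-i(1+\delta P_2)P=-i(1+\delta P_2)\nabla V(P),
\]
so it is exactly orthogonal to $\nabla V(P)$. Taylor's theorem, \eqref{eq:V} and $h\le\delta/s$ now give
\[
V(P^+)-V(P)=h\big[-\lambda\ip{P+i}{P}+O(\delta/s)\big].
\]
If $|P+i|\ge2$, then $\ip{P+i}{P}\ge|P+i|^2-|P+i|\ge2$, and so $V(P^+)-V(P)\le\frac hs(-1+O(\delta))$. If $|P+i|<2$, then $V(P^+)\le2+O(\delta)$. For a sufficiently small fixed $\delta$, both cases give $V(P^+)<\frac92$, and then \eqref{eq:V} gives $|P^++i|^2<9+O(\delta)<16$. By \eqref{eq:dualstep}, $\Delta\xi\ge h/2>0$. Hence $z^+\in\mathcal Z$.

\textbf{Step 3: Conclusion.} Let $U=\nabla G(\mathcal Z)$, a nonempty open set. Iterates that start in $U$ remain there. On $U$, equations \eqref{eq:loss} and \eqref{eq:primal} give $f=\frac12+o(1)$, which is within $\varepsilon$ of $\frac12$ for large $T$.

Finally, $\xi^{(t+1)}\ge\xi^{(t)}+\frac12\eta^{(t)}\beta(\xi^{(t)})$, and $\beta$ is positive and continuous. If $\sum_t\eta^{(t)}=\infty$, this forces $\xi^{(t)}\to\infty$, and then $x^{(t)}\to\infty$ by \eqref{eq:primal}. \qed

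\subsection{Proof of Theorem \ref{thm:free}}\label{app:free}

We use the loss of Lemma~\ref{lem:loss} with $c=1-i$ and a constant $b$ to be fixed in Step 3. In this section, $s$, $k$ and $\beta$ are evaluated at $x$, and we write $\nu=e^{ix}$.

\textbf{Step 1: The mirror.} Fix a smooth, compactly supported $\chi:\CC\to[0,1]$ with $\chi=1$ on the unit disc and $|\nabla\chi|\le\frac12$. For $p=(x,v)\in\R\times\CC$, put $\hat s=\sqrt{s^2+|v|^2}$ and $\hat k=m(\hat s)$. Define
\begin{align*}
W(p)&=\big(x,\ \ v+\chi(v)\nu\big),\\
Z(p)&=\Big(x+\int_0^xk-k'\chi(v)\ip{v}{\nu},\ \ \hat kv-k\chi(v)\nu\Big).
\end{align*}
For fixed $x$, the second component of $W$ is the identity plus a $\frac12$-Lipschitz map. So $W$ is a diffeomorphism, its Jacobian and inverse Jacobian are bounded, and $\|W(p)-p\|\le1$. We take
\[
\phi=Z\circ W^{-1}.
\]
By Lemma~\ref{lem:regular} and \eqref{eq:k}, $\|DZ\|=O(\hat k)$. Hence $\|D\phi(w)\|=O(m(T+1+\|w\|))$, and $\phi$ has growth $M=K$ by \eqref{eq:shift}.

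Let a dot denote the derivative in a direction $\dot p=(\dot x,\dot v)$, and put $Q=\ip{\dot Z}{\dot W}$. We claim that, for large $T$,
\begin{equation}\label{eq:Q}
Q\ge\tfrac13\big(\dot x^2+k|\dot v|^2\big)\ \text{ everywhere},\qquad Q\le2\big(\dot x^2+k|\dot v|^2\big)\ \text{ if }|v|\le1 .
\end{equation}
Since $\dot Z=D\phi\,\dot W$, $k\ge1$ and $DW$ is bounded, the first inequality shows that $\phi$ is strongly monotone. In particular, $\phi$ and $Z$ are diffeomorphisms.

Outside the support of $\chi$,
\[
Q=(1+k)\dot x^2+\hat k|\dot v|^2+\frac{m'(\hat s)}{\hat s}\big(x\dot x+\ip{v}{\dot v}\big)\ip{v}{\dot v}.
\]
We have $k/\hat k\ge(s/\hat s)^{1.1}\ge(s/\hat s)^2$. Therefore
\[
\frac{m'(\hat s)}{\hat s}|x||v|\le1.1\,\hat k\,\frac s{\hat s}\le1.1\sqrt{k\hat k}.
\]
So the mixed term is at most $0.55(k\dot x^2+\hat k|\dot v|^2)$ in absolute value, and \eqref{eq:Q} holds in this region.

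On the support of $\chi$, the variable $v$ is bounded. The function $y\mapsto m(\sqrt y)$ has first derivative $O(k/s^2)$ and second derivative $O(k/s^4)$ on $[s^2,\hat s^2]$. Hence the map $(\hat k-k)v$ has Jacobian $O(k/s^2)=o(1)$. Also $k''=O(k/s^2)=o(1)$. Put $n=\chi\nu$, so that
\[
\dot n=i\chi\nu\dot x+\nu\dot\chi,\qquad|\dot n|^2=\chi^2\dot x^2+\dot\chi^2,\qquad|\dot\chi|\le\tfrac12|\dot v| .
\]
Then $\dot W=(\dot x,\dot v+\dot n)$, and the two components of $\dot Z$ are
\begin{equation}\label{eq:Zdot}
\begin{aligned}
\dot Z_x&=\big(1+k-k'\chi\ip{v}{i\nu}\big)\dot x+O(k/s)|\dot v|+o(1)|\dot x|,\\
\dot Z_u&=k(\dot v-\dot n)+k'(v-n)\dot x+o(1)\|\dot p\| .
\end{aligned}
\end{equation}
Since $\ip{v-n}{i\chi\nu}=\chi\ip{v}{i\nu}$, the two terms $k'\chi\ip{v}{i\nu}\dot x^2$ in $Q$ cancel. What remains is
\[
Q=\big(1+k(1-\chi^2)\big)\dot x^2+k\big(|\dot v|^2-\dot\chi^2\big)+O(k/s)|\dot x||\dot v|+o(1)\|\dot p\|^2 .
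\]
By \eqref{eq:k}, $k/s=o(\sqrt k)$, so the last two terms are $o(1)(\dot x^2+k|\dot v|^2)$. This proves \eqref{eq:Q}.

\textbf{Step 2: One step of GMD.} We write the iterate as $w=W(x,v)$ and define
\[
P=e^{-ix}v,\qquad y=P_2+\tfrac12|P|^2 .
\]
For $|P|\le\frac14$, we have $u-c\nu=\nu(P+i)$. So \eqref{eq:loss} gives
\begin{equation}\label{eq:fgrad}
f(w)=\tfrac12+y+B(x),\qquad-\nabla f(w)=\big(1+P_1+P_2+b\beta,\ -\nu(P+i)\big).
\end{equation}
In the same range, $P_2(1+P_2/2)=y-P_1^2/2$, and so
\begin{equation}\label{eq:P2}
|P_2|\le2|y|+P_1^2 .
\end{equation}
For the rest of this step, assume that $|P|<\frac18$ and $P_1^2\le y$. Put $h=\eta\beta(x)$. For large $T$, both $h$ and $b\beta$ are at most $1/s$. We will also use $h=O(\beta)$ and $s^{-2}=O(\beta)$.

Join the current iterate to the next one by the path
\[
p(\tau)=Z^{-1}\big(Z(p)-\tau\eta\nabla f(w)\big),\qquad0\le\tau\le1,
\]
and let dots now denote derivatives in $\tau$. Where $|v|\le1$, equation \eqref{eq:Zdot} reads
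\[
\dot Z=k\big[(\dot x,\ \dot v-i\nu\dot x)+O(1/s)\|\dot p\|\big].
\]
Along the path, $\dot Z=-\eta\nabla f(w)$. So $\|\dot p\|=O(h)$ for as long as $\|p(\tau)-p\|\le\frac12$. Since $h=o(1)$, this holds on all of $[0,1]$ by continuity. Solving for $\dot p$ using \eqref{eq:fgrad}, we obtain
\begin{equation}\label{eq:pdot}
\dot x=h\big[1+P_1+P_2+O(1/s)\big],\qquad\dot v=h\nu\big[(i-1)P_1+O(1/s)\big],
\end{equation}
where $P$, $\nu$ and $s$ on the right are taken at $\tau=0$. We draw three consequences.

First, $\Delta x\ge\frac23h$. Since $\beta$ changes by a factor $1+o(1)$ over the step,
\begin{equation}\label{eq:dB}
-\Delta B\ge\tfrac12bh\beta .
\end{equation}

Second, $\dot P=e^{-ix}\dot v-i\dot xP$. Hence $\Delta P=O(h)$ and, using \eqref{eq:P2} and $P_1^2\le y$,
\[
\Delta P_1=h\big[-P_1+(1+P_1+P_2)P_2+O(1/s)\big]=h\big[-P_1+O(y+1/s)\big].
\]
By Young's inequality, $\Delta(P_1^2)=2P_1\Delta P_1+O(h^2)\le h[-P_1^2+O(y^2+\beta)]$.

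Third, $\|\Delta w\|=O(h)$, so the segment from $w$ to $w^+$ lies in the region of \eqref{eq:loss}, where $\nabla^2f=O(1)$. Therefore
\[
\Delta f=\ip{\nabla f(w)}{\Delta w}+O(h^2)=-\frac1\eta\int_0^1Q\,d\tau+O(h^2).
\]
By \eqref{eq:Q} and \eqref{eq:pdot}, $0\le Q=O\big(h^2(1+kP_1^2+k/s^2)\big)$. Since $\eta=hk$, this gives $0\le Q/\eta=O(h(\beta+P_1^2))$.

In summary, there is a constant $C_0\ge1$, independent of $b$, such that for all large $T$,
\begin{equation}\label{eq:onestep}
\Delta(P_1^2)\le h\big[-P_1^2+C_0y^2+C_0\beta\big],\qquad-C_0h(\beta+P_1^2)\le\Delta f\le C_0h\beta .
\end{equation}

\textbf{Step 3: An invariant set.} Choose
\[
a=C_0+1,\qquad b=2C_0(1+a),\qquad\delta=\min\Big\{\varepsilon,\ \frac1{a^2C_0},\ \frac1{400}\Big\},
\]
and then take $T$ large. Consider the open set
\[
\mathcal P=\big\{(x,v):\ |P|<\tfrac18,\ \ aP_1^2<y,\ \ y+2B(x)<\delta\big\}.
\]
Since $B=o(1)$, it contains the points with $P=i\delta/4$. Step 2 applies at each point of $\mathcal P$. We check that one step preserves each of the three inequalities.

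Let $Y=y-aP_1^2>0$. By \eqref{eq:fgrad}, $\Delta y=\Delta f-\Delta B$. So \eqref{eq:dB} and \eqref{eq:onestep} give
\[
\Delta Y\ge h\Big[\Big(\frac b2-C_0-aC_0\Big)\beta+(a-C_0)P_1^2-aC_0y^2\Big]=h\big[P_1^2-aC_0y^2\big].
\]
Since $0<y<\delta$, we have $aC_0y^2\le aC_0\delta(Y+aP_1^2)\le Y+P_1^2$. Hence $Y^+\ge(1-h)Y>0$.

Next, $\Delta(y+2B)=\Delta f+\Delta B\le(C_0-b/2)h\beta\le0$. So the third inequality is preserved.

Finally, $|P^+|\le\frac14$ because $\Delta P=O(h)$. The two inequalities just proved give $(P_1^+)^2<y^+<\delta$. By \eqref{eq:P2}, $|P^+|\le\sqrt\delta+3\delta<\frac18$. Thus $\mathcal P$ is invariant.

\textbf{Step 4: Conclusion.} Let $U=W(\mathcal P)$, a nonempty open set. Iterates that start in $U$ remain there, and on $U$ equation \eqref{eq:fgrad} gives $\frac12<f<\frac12+\delta\le\frac12+\varepsilon$. Moreover, $x^{(t+1)}\ge x^{(t)}+\frac23\eta^{(t)}\beta(x^{(t)})$. Hence $x^{(t)}\to\infty$ whenever $\sum_t\eta^{(t)}=\infty$. \qed

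\end{document}
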